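\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\eps}{\bar\varepsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A short proof of the iteration-complexity\\ of the relaxed proximal bundle method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Liang and Monteiro on the relaxed proximal bundle (RPB) method for convex nonsmooth composite optimization. The proof shows that, along consecutive null iterations, the reciprocal of the gap tested by RPB increases by at least a fixed amount, however large that gap is. All parts of the theorem are recovered with smaller constants, for every prox stepsize and every strong convexity parameter. The argument also bounds the number of consecutive null iterations without reference to the initial point or to a Lipschitz constant of the composite term.
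\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of this paper is to simplify the complexity analysis of the relaxed proximal bundle (RPB) method, which Liang and Monteiro \cite{LM21} introduced for the problem
\begin{equation}\label{eq:prob}
\phi^*:=\min\{\phi(x):=f(x)+h(x): x\in\R^n\}.
\end{equation}
Here $f$ is convex and is accessed through subgradients of norm at most $M_f$, while $h$ is $\mu$-convex for some $\mu\ge0$. Iteration $j$ of RPB minimizes a cutting-plane model of a prox subproblem with stepsize $\lam$, obtaining a point $x_j$. It then computes the gap $t_j$ between an upper and a lower bound on the optimal value of that prox subproblem. If $t_j$ is within a given tolerance, the iteration is called serious and the prox-center moves to $x_j$. Otherwise it is called null.

The main result of \cite{LM21}, its Theorem 3.1, bounds the number of serious iterations, the number of consecutive null iterations, and the total number of iterations needed to find a point $x$ with $\phi(x)-\phi^*\le\eps$. It is the upper bound behind the optimality of RPB for a large range of $\lam$. Its proof uses eight lemmas and two propositions, most of which concern the null iterations.

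{\bf Contributions.}
We prove that theorem in full, with smaller constants, from one elementary lemma and one proposition. No outside result is invoked. The central step is the inequality
\begin{equation}\label{eq:intro}
t_{j+1}+\frac{\|x_{j+1}-x_j\|^2}{2\tl}\le\min\{t_j,\ 2M_f\|x_{j+1}-x_j\|\},
\qquad \tl:=\frac{\lam}{1+\lam\mu},
\end{equation}
which holds whenever iteration $j$ is null. It implies in one line that $1/t_j$ grows by at least $1/(8\tl M_f^2)$ from one null iteration to the next, so the null iterations are counted by a telescoping sum. The argument needs no averaging weights, no windows of iterations, no duality, and no separate treatment of large and small gaps. Since the count does not involve the first gap, it also extends Corollary 3.2 of \cite{LM21} to the wider stepsize range asked for in Section 8 of that paper.

{\bf Related works.}
Counting null iterations through a quadratic recursion for a gap is a classical idea, and so is solving such a recursion by passing to reciprocals. Recursions of this kind are used in \cite{Kiwiel,DG} for bundle methods with a descent test. Paper \cite{Teo} derives one, by a dual line search, for essentially the gap $t_j$ in regularized risk minimization; its iteration bound has an additional logarithmic term that accounts for the phase in which the gap is large. For the dual counterpart of these schemes, the conditional gradient method, \cite{Bach} gives gap bounds that are free of the initial gap.

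For RPB and its relatives, we know of four ways to analyze the null iterations. First, \cite{LM21} estimates the shortest step by summing over the second half of a run of null iterations, and closes the estimate by induction. Second, \cite{LM24,LC} establish a geometric decrease of the gap until it reaches the order of the tolerance. This is short, but it costs a logarithmic factor which the theorem of \cite{LM21} does not have. Third, \cite{Liang,Zhao} use the weights $j/(j+2)$ to prove $t_j\le 2t_1/(j(j+1))+16\lam M_f^2/(j+1)$ when $\mu=0$, where $j$ is counted from the last serious iteration. Fourth, \cite{LZ} obtains bounds with no logarithmic loss for a variant with a different serious test, by solving a recursion for the exact prox gap and transferring the rate to a computable error over dyadic windows.

Our argument is closest to that of Liang and Chen \cite[Lemmas 3.1 and 3.2]{LC}. For $h=0$, they combine the first bound in \eqref{eq:intro} with $t_{j+1}\le2M_f\|x_{j+1}-x_j\|$; both ingredients go back to \cite{LM21}. That pair allows $t_{j+1}$ to be of order $\sqrt{t_j}$ when $t_j$ is large, so $1/t_j$ need not grow at a uniform rate. What we add is that the quadratic term can be kept on the left of the second bound as well. Our treatment of the serious iterations, and of the first step after one, is a streamlined form of the proximal point argument in Lemmas 4.4 and 5.1 of \cite{LM21}.

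{\bf Organization of the paper.}
Subsection~\ref{subsec:not} fixes notation. Section~\ref{sec:RPB} states the assumptions, the method and the results. Section~\ref{sec:null} counts the null iterations, and Section~\ref{sec:proof} completes the proof of the main theorem. Section~\ref{sec:concl} closes with some comments.

\subsection{Basic definitions and notation}\label{subsec:not}

We write $\inner{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\log$ for the natural logarithm, and $\dom\psi$ for the set where $\psi:\R^n\to(-\infty,+\infty]$ is finite. For $\sigma\ge0$, we call $\psi$ $\sigma$-convex if
\[
\psi(\alpha u+(1-\alpha)x)\le\alpha\psi(u)+(1-\alpha)\psi(x)-\frac{\alpha(1-\alpha)\sigma}{2}\|u-x\|^2
\]
whenever $u,x\in\dom\psi$ and $\alpha\in[0,1]$. If $x\in\dom\psi$ is a \emph{local} minimizer of such a function, then the left-hand side is at least $\psi(x)$ for small $\alpha>0$. Subtracting $\psi(x)$, dividing by $\alpha$ and letting $\alpha\downarrow0$ gives
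\begin{equation}\label{eq:growth}
\psi(x)+\frac\sigma2\|u-x\|^2\le\psi(u)\qquad\forall u\in\dom\psi.
\end{equation}

\section{The RPB method and main results}\label{sec:RPB}

The first two subsections below recall the assumptions and the method of \cite{LM21}. The third one states the complexity bounds.

\subsection{Assumptions}

Let $M_f,\mu\in[0,\infty)$ and $M_h\in[0,\infty]$. The hypotheses on \eqref{eq:prob} are:
\begin{itemize}
\item[(A1)] $f$ and $h$ are proper, closed and convex, $\dom h\subset\dom f$, and an oracle supplies $f'(x)\in\partial f(x)$ at each $x\in\dom h$;
\item[(A2)] problem \eqref{eq:prob} has an optimal solution;
\item[(A3)] $h$ is $\mu$-convex, and $\|f'(\cdot)\|\le M_f$ on $\dom h$;
\item[(A4)] $h$ is $M_h$-Lipschitz on $\dom h$ (no restriction if $M_h=\infty$).
\end{itemize}
We set $M:=M_f+M_h$ and let $\tl$ be as in \eqref{eq:intro}, so that $1/\tl=\mu+1/\lam$ and $\tl\le\lam$. The optimal solution nearest to the initial point $x_0$ is denoted by $x_0^*$, and $d_0:=\|x_0-x_0^*\|$. An $\eps$-solution is a point $x$ with $\phi(x)-\phi^*\le\eps$.

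The cut at $x\in\dom h$ is the affine function $\ell_f(\cdot;x):=f(x)+\inner{f'(x)}{\cdot-x}$. By (A1) and (A3), a maximum of finitely many cuts is convex, is $M_f$-Lipschitz, and lies below $f$.

\subsection{The RPB method}

The method is stated without a stopping test, since such a test only truncates the sequences.

\noindent\rule[0.5ex]{\columnwidth}{1pt}

RPB$(x_0,\lam,\delta)$

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] The input is $x_0\in\dom h$, $\lam>0$ and $\delta>0$. Put $x_0^c=\tx_0=\hat z_0=x_0$, $C_1=\{x_0\}$ and $j=k=1$.
\item[1.] With $f_j:=\max\{\ell_f(\cdot;x):x\in C_j\}$, let $x_j$ attain the minimum
\[
m_j:=\min_{u\in\R^n}\Big\{f_j(u)+h(u)+\frac1{2\lam}\|u-x_{j-1}^c\|^2\Big\}.
\]
Let $\tx_j$ minimize $\phi_j^\lam:=\phi+\|\cdot-x_{j-1}^c\|^2/(2\lam)$ over $\{x_j,\tx_{j-1}\}$, and put
\[
t_j:=\phi_j^\lam(\tx_j)-m_j,\qquad A_j:=\{x\in C_j:\ell_f(x_j;x)=f_j(x_j)\}.
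\]
\item[2.a)] If $t_j\le\delta$ ({\bf serious} iteration), put $x_j^c=x_j$ and take any finite set $C_{j+1}\subset\dom h$ containing $x_j$. Let $\hat z_k$ minimize $\phi$ over $\{\hat z_{k-1},\tx_j\}$, and increase $k$ by one.
\item[2.b)] If $t_j>\delta$ ({\bf null} iteration), put $x_j^c=x_{j-1}^c$ and take any $C_{j+1}$ with
\[
A_j\cup\{x_j\}\subset C_{j+1}\subset C_j\cup\{x_j\}.
\]
\item[3.] Increase $j$ by one and return to step 1.
\end{itemize}
\rule[0.5ex]{\columnwidth}{1pt}

We denote the serious indices by $j_1<j_2<\cdots$ and put $j_0:=0$. Thus $\hat z_k$ is produced at iteration $j_k$, and iterations $j_k+1,\dots,j_{k+1}$ all use the prox-center $x_{j_k}$.

\subsection{Iteration-complexity bounds for RPB}

The theorem below is proved in Section~\ref{sec:proof}. It uses the quantity
\[
K:=\min\left\{\frac{d_0^2}{\lam\eps},\ \frac1{\tl\mu}\log\left(\frac{\mu d_0^2}{\eps}+1\right)\right\}.
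\]
Here and later, a term of a minimum with $\mu$ in a denominator is omitted when $\mu=0$, and $0\cdot\infty=0$.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A4) hold, and let $x_0\in\dom h$, $\lam>0$ and $\eps>0$. Then RPB$(x_0,\lam,\eps/2)$ has the following properties:
\begin{itemize}
\item[a)] some $\hat z_k$ with $1\le k\le K+1$ is an $\eps$-solution;
\item[b)] if $k\ge0$ and none of $\hat z_1,\dots,\hat z_k$ is an $\eps$-solution, then $j_{k+1}$ exists and
\[
j_{k+1}-j_k\le\frac{\min\{20\lam MM_f,\ 32\tl M_f^2+8M_fd_0\}}{\eps}+1;
\]
\item[c)] an $\eps$-solution $\hat z_k$ is produced after a total number of iterations no larger than
\[
\left(\frac{32M_f\min\{\lam M,\ \tl M_f+d_0\}}{\eps}+1\right)(K+1);
\]
\item[d)] the same number is also at most $(16\tl M_f^2/\eps+2)(K+1)$.
\end{itemize}
\end{theorem}

Three comments are in order. First, statements a)--c) are those of \cite[Theorem 3.1]{LM21}, which has $2(16)^{4/3}>80$ in place of both $20$ and $32$, and $40\sqrt2$ in place of $8$. Hence they imply that theorem. Second, d) is an additional bound which does not involve $M_h$. Third, d) gives the following result, which contains Corollaries 3.2 and 3.3 of \cite{LM21} and imposes no condition on $\mu$ or $M_h$. Up to a logarithmic factor, it was obtained for a related framework in \cite[Corollary 3.4]{LM24}.

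\begin{corollary}\label{cor:range}
In the setting of Theorem~\ref{thm:main}, let $M_f>0$, $C\ge1$ and $\eps/(CM_f^2)\le\lam\le Cd_0^2/\eps$. Then RPB finds an $\eps$-solution within $(16+18C)T+2$ iterations, where
\[
T:=\min\left\{\frac{M_f^2d_0^2}{\eps^2},\ \left(\frac{M_f^2}{\mu\eps}+1\right)\log\left(\frac{\mu d_0^2}{\eps}+1\right)\right\}.
\]
\end{corollary}

\begin{proof}
Let $a:=\tl M_f^2/\eps$. From $\tl\le\lam$ we get $aK\le T$. The lower bound on $\lam$ and the identity $1/\tl=\mu+1/\lam$ give $K\le CT$. The upper bound on $\lam$ gives $\tl\le Cd_0^2/\eps$ and $\tl\mu\le\log(1+\lam\mu)\le C\log(1+\mu d_0^2/\eps)$, whence $a\le CT$. It remains to expand the bound $(16a+2)(K+1)$ of Theorem~\ref{thm:main}(d).
\end{proof}

\section{Analysis of null iterations}\label{sec:null}

This section bounds the length of a run of null iterations, using only (A1) and (A3). We begin with two standard facts about a single iteration (cf.\ Lemmas 4.2 and 4.3 of \cite{LM21}). Let
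\[
f_{A_j}:=\max\{\ell_f(\cdot;x):x\in A_j\}
\]
be the model formed by the active cuts, so that $f_{A_j}(x_j)=f_j(x_j)$.

\begin{lemma}\label{lem:basic}
For all $j\ge1$ and $u\in\dom h$,
\begin{gather}
m_j+\frac1{2\tl}\|u-x_j\|^2\le f_{A_j}(u)+h(u)+\frac1{2\lam}\|u-x_{j-1}^c\|^2,\label{eq:basic}\\
t_j\le f(x_j)-f_j(x_j)\le2M_f\|x_j-x_{j-1}\|.\label{eq:gap}
\end{gather}
\end{lemma}

\begin{proof}
The finitely many inactive cuts lie strictly below $f_{A_j}$ at $x_j$, so $f_{A_j}=f_j$ near $x_j$. Hence the right-hand side of \eqref{eq:basic}, which is $(1/\tl)$-convex in $u$, has a local minimum at $x_j$ with value $m_j$. Now \eqref{eq:basic} follows from \eqref{eq:growth}.

Next, $t_j\le\phi_j^\lam(x_j)-m_j=f(x_j)-f_j(x_j)$. Since $x_{j-1}\in C_j$, this is at most
\[
f(x_j)-\ell_f(x_j;x_{j-1})\le\inner{f'(x_j)-f'(x_{j-1})}{x_j-x_{j-1}}\le2M_f\|x_j-x_{j-1}\|.\qedhere
\]
\end{proof}

The next result is the heart of the proof.

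\begin{proposition}\label{prop:null}
If RPB$(x_0,\lam,\delta)$ performs $N$ consecutive null iterations, then $N\le1+8\tl M_f^2/\delta$.
\end{proposition}

\begin{proof}
We may assume that $N\ge2$. Let $j$ and $j+1$ be two of these iterations, and put
\[
r:=\|x_{j+1}-x_j\|,\qquad s:=\frac{r^2}{2\tl},\qquad e:=f_{j+1}-f_{A_j}.
\]
The function $e$ is $2M_f$-Lipschitz. It is nonnegative because $A_j\subset C_{j+1}$. Moreover, $x_j\in C_{j+1}$ and \eqref{eq:gap} give $e(x_j)\ge f(x_j)-f_j(x_j)\ge t_j$. Therefore
\[
e(x_{j+1})\ge\max\{0,\ t_j-2M_fr\}.
\]
As $j$ is null, the two iterations share their prox-center, and so $\phi_{j+1}^\lam(\tx_{j+1})\le\phi_j^\lam(\tx_j)$. This and \eqref{eq:basic} with $u=x_{j+1}$ yield
\[
t_j-t_{j+1}\ge m_{j+1}-m_j\ge s+e(x_{j+1}).
\]
The last two displays give $t_{j+1}+s\le\min\{t_j,2M_fr\}$, which is \eqref{eq:intro}. Since $t_{j+1}>\delta>0$, it follows that $M_fr>0$ and
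\[
\frac1{t_{j+1}}-\frac1{t_j}\ \ge\ \frac1{t_{j+1}}-\frac1{t_{j+1}+s}\ =\ \frac{s}{t_{j+1}(t_{j+1}+s)}\ \ge\ \frac{s}{(2M_fr)^2}\ =\ \frac1{8\tl M_f^2}.
\]
The $N$ reciprocals all lie in $(0,1/\delta)$, so summing these $N-1$ increments gives $(N-1)/(8\tl M_f^2)\le1/\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Throughout this section $\delta=\eps/2$. By Proposition~\ref{prop:null}, every $j_k$ exists. Let $d_k:=\|x_{j_k}-x_0^*\|$, which agrees with the definition of $d_0$. Take $u=x_0^*$ in \eqref{eq:basic}, use $f_{A_j}\le f$ and $m_j\ge\phi(\tx_j)-t_j$, and multiply by $2\lam$. This gives, for every $j\ge1$,
\begin{equation}\label{eq:dist}
(1+\lam\mu)\|x_j-x_0^*\|^2\le\|x_{j-1}^c-x_0^*\|^2+2\lam t_j-2\lam[\phi(\tx_j)-\phi^*].
\end{equation}

\medskip\noindent
a) Suppose that none of $\hat z_1,\dots,\hat z_k$ is an $\eps$-solution. For $1\le i\le k$ we have $t_{j_i}\le\eps/2$ and $\phi(\tx_{j_i})\ge\phi(\hat z_i)>\phi^*+\eps$, so \eqref{eq:dist} implies
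\begin{equation}\label{eq:rec}
(1+\lam\mu)d_i^2+\lam\eps\le d_{i-1}^2.
\end{equation}
Summation gives
\begin{equation}\label{eq:fejer}
d_k^2+k\lam\eps\le d_0^2.
\end{equation}
Multiplying \eqref{eq:rec} by $\mu$ and adding $\eps$ gives $(1+\lam\mu)(\mu d_i^2+\eps)\le\mu d_{i-1}^2+\eps$, and hence
\[
(1+\lam\mu)^k\le\frac{\mu d_0^2}{\eps}+1.
\]
Since $\log(1+\lam\mu)\ge\lam\mu/(1+\lam\mu)=\tl\mu$, the last two displays show that $k\le K$. This proves a).

\medskip\noindent
b) Let $N:=j_{k+1}-j_k-1$ be the number of null iterations following $j_k$. There is nothing to prove if $N=0$, so assume that $j:=j_k+1$ is null. Put $r:=\|x_j-x_{j_k}\|$. By \eqref{eq:gap}, we have $\delta<t_j\le2M_fr$. Thus $r>0$, and Proposition~\ref{prop:null} gives
\begin{equation}\label{eq:N}
N\le\frac{\delta+8\tl M_f^2}{\delta}\le\frac{4M_fr+16\tl M_f^2}{\eps}.
\end{equation}
We bound $r$ in two ways. First, \eqref{eq:basic} at the prox-center $u=x_{j_k}$, together with the definition of $m_j$ and (A4), gives
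\[
\frac{r^2}{\lam}\le\frac{r^2}{2\lam}+\frac{r^2}{2\tl}\le(f_{A_j}+h)(x_{j_k})-(f_{A_j}+h)(x_j)\le Mr,
\]
so $r\le\lam M$. Second, let $\rho:=\|x_j-x_0^*\|$. By \eqref{eq:fejer} we have $d_k\le d_0$, and hence $0<r\le\rho+d_0$. Dropping the last term of \eqref{eq:dist} and dividing by $1+\lam\mu$, we obtain
\[
\rho^2-d_0^2\le2\tl t_j\le4\tl M_fr\le4\tl M_f(\rho+d_0).
\]
Thus $\rho-d_0\le4\tl M_f$, so $r\le2d_0+4\tl M_f$. Inserting the two bounds on $r$ into \eqref{eq:N}, and using $\tl M_f\le\lam M$ with the first one, proves b).

\medskip\noindent
c) and d) Let $k\ge1$ be the smallest index for which $\hat z_k$ is an $\eps$-solution. By a), $j_k$ is the sum of the $k\le K+1$ differences $j_{i+1}-j_i$, $0\le i<k$. Each of them obeys the bound in b), which gives c). Each is also at most $16\tl M_f^2/\eps+2$ by Proposition~\ref{prop:null}, which gives d). \qed

\section{Concluding remarks}\label{sec:concl}

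This paper derives the complexity theorem for RPB by evaluating the single inequality \eqref{eq:basic} at three points: the next iterate, an optimal solution, and the prox-center. We end with three observations.

First, $M_h$ and $d_0$ enter Theorem~\ref{thm:main}(b) only to pay for one null iteration, namely the additive $1$ in Proposition~\ref{prop:null}. That term cannot be dropped. Indeed, take $n=1$, $x_0=0$, $f=|\cdot|$ with $f'(0)=0$, and $h(u)=-(1+1/\lam)u$ with domain $[0,1]$. Then $M_f=1$, $x_1=\tx_1=1$ and $t_1=1$. So for $\delta<1$ the first iteration is null, however small $\lam$ is.

Second, the proof of Proposition~\ref{prop:null} uses little about the models. It needs \eqref{eq:basic}, the $M_f$-Lipschitz continuity of $f_{A_j}$ and $f_{j+1}$, and the relations $f_{A_j}(x_j)=f_j(x_j)$, $f_{A_j}\le f_{j+1}$ and $f_{j+1}(x_j)\ge f(x_j)$. Any function with these properties, such as a suitable aggregate cut, may therefore take the place of $f_{A_j}$.

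Third, we have only treated bounded subgradients. It is natural to ask whether an analogue of \eqref{eq:intro} also shortens the analyses under the hybrid and H\"older conditions of \cite{LM24,LC,LZ}.

\end{document}
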